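# Single-Break Fault Tolerance with Large Repair Budgets: Dichotomies for Boolean Languages with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta(1,s)$-model of a Boolean formula is a satisfying assignment that can recover from any one bit flip by flipping at most $s$ other bits. It is a $\delta^*(1,s)$-model if such recovery can be kept up forever. We classify the complexity of deciding whether these models exist, for every finite Boolean constraint language containing equality and every $s$ above a threshold that depends on the language. The first problem is in P or NP-complete. The second is in P or EXP-complete, so its hard cases provably have no polynomial time algorithm. In particular, for large fixed $s$ it is EXP-complete for 2-SAT and Horn-SAT, although Roy (2006) placed the 2-SAT case in P for $s=1$. For the same languages, we also classify both problems when $s$ is part of the input.

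## 1. Introduction

A schedule is more useful if a small disruption can be absorbed by a small adjustment. Ginsberg, Parkes, and Roy (1998) expressed this requirement for satisfiability. A model is a $\delta(r,s)$-model if, after any $r$ or fewer bits are flipped (the *break*), flipping at most $s$ other bits (the *repair*) gives a model again. Hebrard, Hnich, and Walsh (2004) carried the idea to constraint programming. When disruptions keep arriving, each repaired model must itself be repairable. Models that withstand an endless sequence of breaks are called $\delta^*(r,s)$-models.

Roy (2006) asked which of the tractable classes in Schaefer's (1978) dichotomy theorem stay tractable under these requirements. He showed that $\delta(1,s)$-SAT is NP-complete for Horn formulas, NP-complete for 2-SAT when $s\ge2$, and in P for affine formulas. For $\delta^*(1,1)$-models he gave polynomial time algorithms for 2-SAT and affine formulas, and showed that the general problem is NP-hard and in NEXP. He left open whether $\delta^*(r,s)$-SAT is in PSPACE, and what happens to the restricted classes when the parameters belong to the input.

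We prove an analogue of Schaefer's theorem for single breaks and large repair budgets. Let $\Gamma$ be a finite set of Boolean relations containing equality. A relation that fixes a coordinate cannot occur in a fault tolerant formula, so we discard such relations. The *type* of $\Gamma$ is then the first of the following that applies.

- **I.** Every relation is a conjunction of conditions $x=y$ and $x\ne y$.
- **II.** Every relation is affine.
- **III.** Every relation is a conjunction of equalities and negative clauses, or every relation is a conjunction of equalities and positive clauses.
- **IV.** All other languages.

The complexity is as follows (Theorem 4.8). Entries marked P hold for every $s\ge1$. Completeness for fixed $s$ holds for every $s\ge s_0(\Gamma)$.

| Type | $\delta(1,s)$, fixed $s$ | $\delta^*(1,s)$, fixed $s$ | $\delta(1,s)$, $s$ in input | $\delta^*(1,s)$, $s$ in input |
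|---|---|---|---|---|
| I | P | P | P | P |
| II | P | P | NP-complete | NP-complete |
| III | P | EXP-complete | P | EXP-complete |
| IV | NP-complete | EXP-complete | NP-complete | EXP-complete |

*Table 1: The classification for languages with equality.*

Thus, for large $s$, the affine formulas are the only one of Schaefer's six classes with a polynomial time test for $\delta^*(1,s)$-models. This statement needs no complexity assumption. It also follows that $\delta^*(1,s)$-2-SAT is outside PSPACE for large $s$, unless PSPACE = EXP.

Other notions of robustness have been classified. Ham (2016) treats the extension of partial assignments, and Wang and Yoshida (2026) treat the sensitivity of algorithms to the deletion of a constraint. Grüne and Wulf (2024) prove $\Sigma_3^p$-completeness for many optimization problems with one recovery stage. The closest hardness result that we know is due to Virgile (2024). He shows that eternal domination is EXP-complete when the initial position is given, and also for directed graphs when it is not. Simulating alternation by moving tokens goes back to Kasai, Adachi, and Iwata (1979). Our simulation must work with a fixed language, a fixed budget and no prescribed initial position, while every variable, including every auxiliary one, is exposed to breaks.

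**Remark.** We do not classify $r\ge2$ or small fixed $s$. The assumption on equality is weakened in Section 2, but we cannot remove it entirely.

*Organization of the paper:* Section 2 gives the definitions. Section 3 proves that a weighted problem with two-literal clauses is EXP-hard. Section 4 transfers this result to other languages and completes the classification. Section 5 lists open questions.

## 2. Definitions and Notations

A *language* $\Gamma$ is a finite set of Boolean relations. A *$\Gamma$-formula* is a conjunction of constraints $Q(x_1,\dots,x_k)$, with $Q\in\Gamma$, over a given set of variables. Variables may repeat within a constraint, and constants are not allowed.

A clause is *negative* (*positive*) if all its literals are. A relation is *affine* if it is defined by linear equations modulo 2. Equivalently, it is closed under sums of three tuples. We use the relations

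$$\mathrm{NAND}(x,y):\ \neg x\vee\neg y,\qquad \mathrm{OR}(x,y):\ x\vee y,\qquad \mathrm{IMP}(x,y):\ x\to y,$$

$$\mathrm{DUP}(x,y,z):\ (y=x)\vee(y=z).$$

We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

**Definition 2.1.** Let $M,M'$ be sets of models of a formula. Then $M'$ *repairs* $M$ with budget $D$ if, for every $X\in M$ and every variable $v$, some $Y\in M'$ within Hamming distance $D$ of $X$ has $Y(v)\neq X(v)$. A nonempty set that repairs itself is *stable*.

A model $X$ is a *$\delta(1,s)$-model* if the set of all models repairs $\{X\}$ with budget $s+1$. It is a *$\delta^*(1,s)$-model* if it lies in a stable set with budget $s+1$.

Roy (2006) defines $\delta^*$-models by repeatedly deleting the models that the remaining ones fail to repair. The process ends at the union of all stable sets, so the definitions agree.

**Example 2.1.** The formula $(x_1=x_2)\wedge(y_1=y_2)\wedge\mathrm{NAND}(x_1,y_1)$ has models $0000$, $1100$ and $0011$. The first is a $\delta(1,1)$-model. A stable set must contain the other two, so a $\delta^*(1,s)$-model exists only for $s\ge3$.

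**Problem ($\delta(1,s)$-SAT($\Gamma$), respectively $\delta^*(1,s)$-SAT($\Gamma$)).**
**Instance:** A $\Gamma$-formula $\phi$.
**Question:** Is there a $\delta(1,s)$-model (respectively, a $\delta^*(1,s)$-model) of $\phi$?

A variable that is constant on all models makes repair impossible. We therefore need a stricter notion of definability than the usual one.

**Definition 2.2.** A formula or relation is *flexible* if each variable or coordinate takes both values among its models or tuples. A *gadget* for a relation $R$ is a flexible $\Gamma$-formula whose models, projected to a list of distinct variables (the *terminals*), give exactly $R$. If one exists, $\Gamma$ *implements* $R$.

When a gadget is placed in a larger formula, its other variables are always fresh. We will often use the following observation.

> $(*)$ If every tuple of $R$ appears on the terminals in some model of the larger formula, then every variable of the gadget takes both values in that formula.

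**Assumptions:** A formula with a $\delta(1,s)$-model is flexible, and hence uses only flexible relations. We therefore assume that every relation of $\Gamma$ is flexible. Our theorems require only that $\Gamma$ *implement* equality. This includes $\{\mathrm{IMP}\}$. It also includes the 1-in-3 relation, by two constraints sharing two variables.

**Definition 2.3.** Let $R$ be NAND, OR or IMP. A *weighted $R$-formula* is a conjunction of constraints $R(x,y)$ on distinct variables, with a budget $D$ and weights $\mathrm{wt}(x)\in\{1,\dots,D\}$. The distance between assignments is the total weight of the variables on which they differ. Repairs and stable sets are defined using this distance and budget. The *degree* is the largest number of constraints on one variable.

We say that $M'$ *fully repairs* $M$ if $M\subseteq M'$, $M'$ repairs $M$, and the following holds. For every $X\in M$, every constraint and every tuple of $R$, some $Y\in M'$ within distance $D$ of $X$ has that tuple on that constraint.

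*Complexity Classes:* EXP is deterministic time $2^{n^{O(1)}}$, and P $\ne$ EXP by the time hierarchy theorem. Reductions are polynomial time many-one reductions. Even with $s$ in the input, $\delta(1,s)$-SAT($\Gamma$) is in NP, since we can guess a model and one repair per variable. The deletion process above puts $\delta^*(1,s)$-SAT($\Gamma$) in EXP.

## 3. Complexity of Finding Stable Sets

We show that it is EXP-hard to decide whether a weighted NAND-formula of bounded degree and budget has a stable set. The reduction passes from alternating machines to simple programs, then to a game of exchanging items, and finally to formulas.

### 3.1 Alternating programs

A break can undo the previous repair, so a simulated computation may be pushed backwards. The following programs are designed to make this harmless.

A *program* has $n$ cells with values in $\{0,1,2\}$ and a finite set of states. Each state $p$ reads one cell $i(p)$. A *configuration* is a pair $(p,w)$ with $w\in\{0,1,2\}^n$. A *jump* replaces $p$ by a different state, determined by $p$ and the value read. A *change* rewrites the value read and keeps the state. There are five kinds of state.

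- A *halting* state accepts or rejects, and has no steps.
- A *test* jumps on every value.
- A state *write$(a,a')$*, where $a\ne a'$ and $2\in\{a,a'\}$, changes $a$ to $a'$ and jumps on $a'$. Put $U(p)=\{a,a'\}$.
- A *choice* changes $2$ to $0$ or to $1$, and jumps on $0$ and on $1$. Put $U(p)=\{0,1,2\}$.
- A *fork* changes $0$ to $1$ or to $2$. On both $1$ and $2$ it jumps to one write$(1,2)$ state reading the same cell. Forks come in pairs reading the same cell, and on $0$ each also jumps to the other. Put $U(p)=\{0,1,2\}$.

The *lost* configurations form the least set that contains $(p,w)$ whenever one of the following holds.

- **(L1)** The state $p$ rejects, or $U(p)$ is defined and $w_{i(p)}\notin U(p)$.
- **(L2)** $(p,w)$ jumps to a lost configuration.
- **(L3)** $(p,w)$ has a change, and all its changes lead to lost configurations.

**Lemma 3.1.** *(i) The two ends of a jump are both lost or both not lost.*

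*(ii) Suppose that $U(p)$ is defined, $(p,w)$ is not lost, and $a=w_{i(p)}$. Then there is $a'\in U(p)-a$ with $2\in\{a,a'\}$ such that replacing $a$ by $a'$ in cell $i(p)$ gives a configuration that is not lost.*

*Proof.* (i) One direction is (L2). Conversely, the jump is the only possible reason for its source to be lost, except at a fork reading $0$. In that case there is a jump back.

(ii) At a write state, the two values in $U(p)$ have the same status. At a choice, the value $2$ is lost exactly when $0$ and $1$ both are. At a fork, the values $1$ and $2$ have the same status, by (i) and the write case. If they are lost, so is $0$. The claim follows in each case. ∎

**Lemma 3.2.** *There is a polynomial time map from instances of an EXP-complete problem to programs with these properties.*

1. *Each cell is read by $O(1)$ states, and each state is the target of jumps from $O(1)$ states.*
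2. *There is a test $p_0$ that jumps to the same state $p_1$ on every value. No state jumps to $p_0$.*
3. *For a yes-instance no configuration $(p_0,w)$ is lost. For a no-instance all of them are lost.*

*Proof.* Alternating polynomial space equals EXP (Chandra, Kozen, & Stockmeyer, 1981). Fix a one-tape alternating machine over $\{0,1\}$ for an EXP-complete problem. After encoding and padding the input, we may assume that the machine stays on its $n$ input cells and halts on every branch. We may also assume that each non-halting configuration has two transitions.

For each machine state and head position, use a group of $O(1)$ program states reading that cell. A halting machine state becomes a halting program state. Otherwise a test reads the symbol $a$, rejecting on $2$, and is followed by write$(a,2)$.

In an existential state, a choice then produces a bit $c$ that selects the transition, and is followed by write$(c,2)$. In a universal state, write$(2,0)$ leads to a pair of forks, one for each transition. Each fork is followed by its write$(1,2)$ state. In both cases write$(2,a')$ then stores the new symbol $a'$ and jumps to the next group.

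Since the set of lost configurations is least, two paired forks reading $0$ are lost exactly when at least one of their two branches is lost. Induction on the computation tree now shows that a reachable machine configuration is accepting exactly when its program configuration is not lost.

Starting at $p_1$, a sequence of tests and writes overwrites each cell with its input bit and then starts the simulation. This uses $O(1)$ further states per cell. ∎

### 3.2 Exchanging items

An *exchange system* consists of a set of items, each *heavy* or *light*, and a family of *forbidden* sets of items. A set is *safe* if it contains no forbidden set. Let $H$ be the set of heavy items. One should think of an adversary inserting an item $v$, after which we remove another item $u$. The exchange is *admissible* unless $u$ and $v$ are both heavy.

**Lemma 3.3.** *There is a constant $b$ such that a program from Lemma 3.2 can be converted in polynomial time into an exchange system as follows. Every forbidden set has between $2$ and $b$ items, and every item lies in at most $b$ forbidden sets. Moreover:*

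*(a) For a yes-instance, there is a nonempty family $\mathcal W$ of safe sets such that, for all $X\in\mathcal W$ and $v\notin X$, some admissible $u\in X$ gives $X+v-u\in\mathcal W$.*

*(b) For a no-instance, there is no family $\mathcal W$ of safe sets with $H\in\mathcal W$ such that, whenever $X\in\mathcal W$ and $X+v$ is unsafe, some $u\in X$ gives $X+v-u\in\mathcal W$.*

*Proof.* Put $m=18$. For each state $p$ and $1\le t\le m$ there is a *control item* $(p,t)$, said to lie in *track* $t$. Each cell $i$ has three items $[i,0],[i,1],[i,2]$. The heavy items are all $(p_0,t)$, $[i,0]$ and $[i,1]$. For a word $\pi$ of $m$ states, put

$$\langle\pi,w\rangle=\{(\pi_t,t):1\le t\le m\}\ \cup\ \{[i,a]:a\ne w_i\}.$$

Thus a cell's value is its missing item, and $H=\langle p_0^m,2^n\rangle$.

We define *rules*. Each is a set $S$ of items, some of which are called its *exits*.

- Suppose that $p$ jumps to $p'$ on the value $a$, and $1\le t\le m$. There is a rule consisting of
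$$(p',1),\dots,(p',t),\ (p,t),\dots,(p,m)$$
and the two items $[i(p),a']$ with $a'\ne a$. Its exits are $(p',t)$ and $(p,t)$.
- Suppose that $U(p)$ is defined. There is a rule consisting of $(p,1),\dots,(p,m)$ and all three items of cell $i(p)$. Its exits are the items $[i(p),a]$ with $a\in U(p)$.

Forbid $S-u$ for every rule $S$ and every $u\in S$ that is not an exit. Also forbid $\{(p,1),\dots,(p,m)\}$ for every rejecting $p$. The bounds involving $b$ follow from Lemma 3.2. By construction:

> $(\dagger)$ If $Z$ contains a rule $S$, then $Z$ is unsafe, and $Z-u$ can be safe only if $u$ is an exit of $S$.

*Proof of (b).* Suppose that $\mathcal W$ exists. Consider the configurations $(p,w)$ with $\langle p^m,w\rangle\in\mathcal W$. None satisfies (L1), since its set would be unsafe.

If one of them jumps to $(p',w)$, insert $(p',1),\dots,(p',m)$ in order. By $(\dagger)$, we reach $\langle p'^m,w\rangle\in\mathcal W$. If one of them has a change, insert the missing item of cell $i(p)$. By $(\dagger)$, the set for one of its changes belongs to $\mathcal W$.

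By induction on (L1)–(L3), none of these configurations is lost. This contradicts $H\in\mathcal W$.

*Proof of (a).* Call a cell *complete* in a set if all three of its items are present. The *load* of a set is its number of control items plus its number of complete cells. Rules have load $m+1$, and forbidden sets have load at least $m$. Two nested sets of equal load have the same control items and complete cells.

A set is *balanced* if it has load $m$ and at least two items of every cell. A set *encodes* $(p,w)$ if it equals $\langle p^m,w\rangle$, or if it equals $\langle p'^tp^{m-t},w\rangle$ where $0<t<m$ and $(p,w)$ jumps to $(p',w)$. A set encodes at most one configuration.

Let $\mathcal W$ consist of the safe balanced sets that encode no lost configuration. It contains every set encoding a configuration that is not lost. Indeed, such a set has one item per track and no complete cell, so a forbidden subset could arise only from (L1). In particular, $H\in\mathcal W$.

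Let $X\in\mathcal W$, $v\notin X$ and $Z=X+v$. Then $Z$ has load $m+1$.

*Case 1: $Z$ contains a rule $S$.* By $(\dagger)$, $v$ is an exit. By comparing loads, we see that removing any exit from $Z$ gives a set that encodes a configuration. The configuration encoded by $X$ is not lost.

For a jump rule, remove the other exit and apply Lemma 3.1(i). This is admissible because $p'\ne p_0$. For a change rule, remove the exit supplied by Lemma 3.1(ii). This is admissible because $[i(p),2]$ is light.

*Case 2: $Z$ contains no rule.* Call $u=(p,t)\ne v$ a *pivot* if $1<t<m$ and the only items of $Z$ in tracks $t-1,t,t+1$ are $(p,t-1),(p,t),(p,t+1)$.

We claim that $Z-u\in\mathcal W$ for every pivot $u$. This set is balanced and misses track $t$. It therefore encodes nothing and contains no set forbidden for a rejecting state. Suppose that it contains $S-u'$ for a rule $S$. Since $S$ meets every track, $u'$ is its only item in track $t$. Its only items in the adjacent tracks have state $p$. The form of the rules forces $u'=(p,t)=u$. Hence $S\subseteq Z$, a contradiction.

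Call an item of $Z$ *removable* if it is a control item or belongs to a complete cell. Removing it leaves a balanced set. There is a light removable item, because only $m$ control items are heavy and every complete cell has a light item. There are also at least two removable items. Consequently some removable $u\ne v$ is admissible. We are done if $Z-u\in\mathcal W$.

Otherwise $Z-u$ is unsafe or encodes a configuration. In either case $Z$ contains at least $m-1$ of the control items of some word $p'^tp^{m-t}$, with $0\le t\le m$. As $Z$ has at most $m+1$ control items, it differs from this word in at most three tracks.

Divide the tracks into six consecutive blocks of three. Discard the blocks containing those tracks, the block containing $v$ if there is one, and any block in which the word changes state. A block remains, and its middle item is a pivot. We are done unless this pivot and $v$ are both heavy.

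It remains to treat the case in which $v$ is heavy and $Z$ has a control item with state $p_0$. Put

$$K_t=\{(p_1,1),\dots,(p_1,t),(p_0,t),\dots,(p_0,m)\}.$$

Suppose that $u$ is light and removable, and $Z-u\notin\mathcal W$. Any configuration encoded by $Z-u$ has state $p_0$, and so is not lost. Thus $Z-u$ contains a forbidden set, which has the same control items by comparison of loads. Since $p_0$ occurs among them, this forbidden set comes from a jump from $p_0$ to $p_1$.

The control items of $Z-u$ therefore form an $m$-element subset of some $K_t$, containing both exits $(p_0,t)$ and $(p_1,t)$. Here $t$ is the least track containing a heavy item of $Z$, so it does not depend on $u$.

If $Z$ has at most one light control item, choose a light removable $u$ that leaves none. The preceding description then shows that $Z-u\in\mathcal W$. If $Z$ has at least two, try removing each of two of them. Should both attempts fail, $Z$ contains two distinct $m$-element subsets of $K_t$, and hence all of $K_t$. Since $p_0$ jumps to $p_1$ on every value, $Z$ then contains a rule. This contradiction finishes the proof. ∎

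### 3.3 Stable sets of weighted NAND-formulas

**Theorem 3.4.** *There are constants $D,\Delta$ with the following property. For each $R\in\{\mathrm{NAND},\mathrm{OR},\mathrm{IMP}\}$, instances of an EXP-complete problem can be mapped in polynomial time to weighted $R$-formulas with budget $D$ and degree at most $\Delta$. For a yes-instance, some nonempty set of models fully repairs itself. For a no-instance, there is no stable set.*

*Proof.* The models of a NAND-formula are the independent sets of a graph. We construct a bipartite graph. Negating all variables then gives the result for OR, and negating one side gives it for IMP.

Start with the system of Lemma 3.3, and put $\sigma=8b$ and $D=11\sigma$. Every item is a vertex, of weight $4\sigma$ if light and $6\sigma$ if heavy. For each forbidden set $F$, add **two** copies of the following *checker*.

- For each $a\in F$ there is a *probe* $g_a$ of weight $2$, adjacent to $a$.
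- There is a *flag* of weight $2$.
- There is an *alarm* of weight $1$, adjacent to the flag and all the probes.
- Each of these vertices has a private neighbor, its *ballast*. The ballast of $g_a$ weighs $D-\mathrm{wt}(a)-3$. The other two ballasts each weigh $D-2|F|-2$.
- If $a$ is heavy, the ballast of $g_a$ has a further private neighbor of weight $6\sigma$, its *partner*.

The graph is bipartite: put items and alarms on one side and probes and flags on the other, and extend along the pendant paths. Its degree is bounded. All items, ballasts and partners weigh at least $4\sigma$.

*Yes-instances.* Take $\mathcal W$ from Lemma 3.3(a). Let $M$ consist of the independent sets $I$ such that:

1. the items of $I$ are contained in a member of $\mathcal W$;
2. for every checker whose flag is in $I$, some $a$ in its forbidden set has $a\notin I$ and $g_a\notin I$.

The family $M$ is nonempty and closed under subsets. A break that deletes a vertex therefore needs no repair. We repair insertions as follows, ignoring any instruction to delete an absent vertex.

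- **[An item $v$]** Choose $X\in\mathcal W$ containing the items of $I$. If $v\notin X$, delete the item $u$ given by Lemma 3.3(a). In every checker involving $v$, delete the flag and $g_v$. The cost is at most $10\sigma+2b\cdot4=D$.
- **[A probe $g_a$]** Delete its neighbors. If $a$ was absent, also delete the flag. The cost is at most $2+\mathrm{wt}(a)+(D-\mathrm{wt}(a)-3)+1=D$.
- **[A flag]** Some $a\in F$ is absent, by condition 1. Delete $g_a$ and the neighbors of the flag. The cost is at most $D-2|F|+3\le D$.
- **[An alarm]** Delete its neighbors. By condition 2, at most $|F|$ of the probes and flag are present. The cost is at most $D-1$.
- **[A ballast or partner]** Delete its neighbors. Together with the inserted vertex they weigh at most $D$.

Each operation preserves independence and both conditions. The tuples $10$ and $01$ on an edge are reached by at most one insertion, and $00$ by at most one deletion. Hence $M$ fully repairs itself.

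*No-instances.* Suppose that a stable set exists. Call a vertex set *attainable* if it is contained in one of its members. If $J$ is attainable and $v\notin J$, we obtain another attainable set by inserting $v$ and deleting vertices of $J$ of total weight at most $D-\mathrm{wt}(v)$. The deleted vertices include all neighbors of $v$ in $J$.

Let $B$ be the set of all ballasts. We first show that $H\cup B$ is attainable. Starting with the empty set, insert all vertices of weight greater than $D/2$. None can be deleted during these insertions. The ballasts still missing weigh $5\sigma-3$. Inserting one forces the deletion of its partner and leaves an allowance of $3$, too little to delete anything else. This yields $H\cup B$.

Next, a forbidden set $F$ together with the ballasts of one of its checkers is not attainable. Otherwise, start from that set and insert the flag. Its ballast is deleted, and the remaining allowance $2|F|<4\sigma$ removes nothing else. Insert the probes in turn. Each insertion deletes the corresponding item and ballast, leaving an allowance of $1$, which again removes nothing. The neighbors of the alarm now weigh

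$$2(|F|+1)+(D-2|F|-2)=D.$$

The alarm therefore cannot be inserted, a contradiction.

Let $\mathcal W$ consist of the item sets $X$ for which $X\cup B$ is attainable. We have shown that $H\in\mathcal W$ and that all its members are safe. Suppose that $X\in\mathcal W$ and $X+v$ is unsafe. Inserting $v$ into $X\cup B$ allows deletions of weight at most $7\sigma$, so at most one vertex is deleted.

An item must be deleted. Otherwise a forbidden subset of $X+v$ would survive with all ballasts of at least one of its two checkers. Thus $X+v-u\in\mathcal W$ for some $u\in X$, contrary to Lemma 3.3(b). ∎

## 4. Finding $\delta$-models and $\delta^*$-models for Restricted Languages

We first find gadgets for a few basic relations. We then use them to simulate weighted formulas, and finally treat the remaining cases of Table 1.

### 4.1 Finding gadgets

The two lemmas of this subsection do not assume that $\Gamma$ implements equality.

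**Lemma 4.1.** *Suppose that some relation of $\Gamma$ is not affine. Then either $\Gamma$ implements one of NAND, OR and IMP, or all its relations are closed under complement and it implements DUP.*

*Proof.* Suppose first that all relations are closed under complement. We use two classical results.

- A clone of Boolean operations containing negation but not $x+y+z$ contains only constants, projections and negated projections (Post, 1941).
- A nonempty relation preserved by all operations that preserve $\Gamma$ is a projection of a conjunction of $\Gamma$-constraints and equalities (Geiger, 1968).

Together they give such a definition of DUP. No two coordinates of DUP are always equal, so the equalities can be removed by identifying variables. The resulting formula is satisfiable and closed under complement. It is therefore flexible.

Now suppose that some relation of $\Gamma$ contains a tuple $a$ but not its complement. Assume that none of NAND, OR and IMP is implemented. Every projection of a flexible formula to two variables is then equality, disequality or the full relation $\{0,1\}^2$.

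Start with the chosen relation on distinct variables. Identify, one pair at a time, variables having the same value in $a$. The final formula has at most two variables and its models are not closed under complement, so it is not flexible.

At the first loss of flexibility, we obtain a flexible formula with variables $x,y,z$ such that $x=y$ is possible and forces $z$ to a constant. Complementing all of $\Gamma$ if necessary, assume that this constant is $0$.

The projection to $(x,y)$ is neither equality nor disequality, so it is full. In particular, $z\notin\{x,y\}$. The projection $T$ to $(x,y,z)$ contains $000$ and $110$, and excludes $001$ and $111$. Its projections to $(x,z)$ and $(y,z)$ must be full, so it also contains $011$ and $101$. There are three cases.

*Both $010$ and $100$ belong to $T$.* Then $T$ says $z\to(x\ne y)$. The formula

$$T(x,y,z)\wedge T(y,x',z)\wedge T(x,x',z')$$

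projects to $\mathrm{NAND}(z,z')$. Taking $x'=x$ and $z'=0$ realizes every tuple of the first two constraints. Taking $z=0$ realizes every tuple of the third. By $(*)$, this is a gadget.

*Exactly one belongs to $T$.* By symmetry, assume that it is $010$. Then $T(x,y,z)\wedge T(y,x',z)$ projects to $\mathrm{IMP}(x,x')$. Every tuple of either constraint extends to the other, since all binary projections of $T$ are full. Again this is a gadget.

*Neither belongs to $T$.* Then $T$ is $x+y+z=0$. We express a sum $z=x+y$ by

$$T(x,r,x')\wedge T(y,r,y')\wedge T(x',y',z)$$

with fresh $r,x',y'$. Since $r$ is free, all three constraints realize all their tuples whenever each of $x,y,z$ takes both values.

We now adapt the indicator construction of Jeavons, Cohen, and Gyssens (1999). Choose a non-affine $Q\in\Gamma$, of arity $k$, and put $N=2|Q|+4$. Introduce a variable $x_J$ for each nonempty proper subset $J$ of $\{1,\dots,N\}$. Impose $x_{J\cup J'}=x_J+x_{J'}$ whenever $J,J'$ are disjoint and their union is proper. For every surjection $\tau:\{1,\dots,N\}\to Q$, impose

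$$Q(x_{J_1},\dots,x_{J_k}),\qquad J_i=\{j:\tau(j)_i=1\}.$$

These sets are nonempty and proper because $Q$ is flexible. For each $j$, setting $x_J=1$ exactly when $j\in J$ extends to a model. The whole formula is therefore flexible.

In any model, write $e_j=x_{\{j\}}$. Then $\sum_j e_j\tau(j)\in Q$ for every surjection $\tau$. Suppose that at least two $e_j$ equal $1$. Reserve two or three such indices so that an even number remain. The unreserved indices, apart from at most one with $e_j=0$, split into at least $|Q|$ pairs with equal $e$-values.

Make $\tau$ constant on each pair, using the pairs to cover $Q$. Its values at the reserved indices are then arbitrary, and all other terms of the sum cancel or vanish. Thus $Q$ is closed under sums of two tuples or sums of three tuples. Either makes $Q$ affine.

So at most one $e_j$ equals $1$, and $(e_1,e_2)$ are terminals for NAND. All three cases contradict our assumption. ∎

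**Lemma 4.2.** *If $\Gamma$ implements NAND but not IMP, then each of its relations is a conjunction of equalities and negative clauses. The same holds with OR and positive clauses.*

*Proof.* It suffices to treat NAND. Neither OR nor disequality is implemented. Otherwise $(*)$ would give a gadget for $x\to y$ from $\mathrm{NAND}(x,z)\wedge\mathrm{OR}(z,y)$ or $\mathrm{NAND}(x,z)\wedge(z\ne y)$. Hence two variables of a flexible formula are either *equivalent* (equal in every model) or realize all of $00,01,10$.

We prove the following claim for all flexible formulas, by induction on $|P|$.

> Suppose that some model sets every variable in $P$ to $1$, and no variable in $N$ is equivalent to one in $P$. Then some model sets all of $P$ to $1$ and all of $N$ to $0$.

If $P$ is empty, add a fresh unconstrained variable and put it in $P$. So first let $P=\{u\}$. Add gadgets for $\mathrm{NAND}(u,y)$, $y\in N$, one at a time.

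Each addition retains all models with $u=0$. Every variable inequivalent to $u$ takes both values in these models, and so stays inequivalent to $u$. A model with $u=1$ and $y=0$ also survives. Together with $(*)$, this shows that flexibility is preserved. A final model with $u=1$ proves the claim.

Now let $p,q\in P$ be distinct. If they are equivalent, drop $q$ from $P$. Otherwise identify them. By the cases already proved, every variable equivalent to neither takes both values in models with $p=q=0$. There are models with $p=q=0$ and with $p=q=1$, so the new formula is flexible.

For each $y\in N$, the one-variable case also gives a model with $y=1$ and all of $P$ equal to $0$. This model survives the identification. The hypotheses of the claim therefore still hold, and induction applies.

Finally, let a tuple satisfy all equalities and negative clauses valid on $Q\in\Gamma$. Apply the claim to $Q$ on distinct variables, with $P$ and $N$ the positions of its ones and zeros. It follows that the tuple belongs to $Q$. ∎

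### 4.2 Simulating weighted formulas

**Lemma 4.3.** *Fix $D,\Delta$ and $R\in\{\mathrm{NAND},\mathrm{OR},\mathrm{IMP}\}$. Let $\Gamma$ implement equality. Suppose either that $\Gamma$ implements $R$, or that $R=\mathrm{IMP}$ and $\Gamma$ is closed under complement and implements DUP.*

*For every sufficiently large fixed $s$, a weighted $R$-formula $\psi$ with budget $D$ and degree at most $\Delta$ can be converted in polynomial time to a $\Gamma$-formula $\phi$ such that:*

*(a) If the models of $\psi$ fully repair some $\{X\}$, then $\phi$ has a $\delta(1,s)$-model. If some nonempty set of models fully repairs itself, then $\phi$ has a $\delta^*(1,s)$-model.*

*(b) If $\phi$ has a $\delta(1,s)$-model, then the models of $\psi$ repair some $\{X\}$. If $\phi$ has a $\delta^*(1,s)$-model, then $\psi$ has a stable set.*

*Proof.* Suppose first that $\Gamma$ implements $R$. Replace each constraint by a gadget, and fix a *default* model of that gadget for each tuple of $R$.

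Take an equality gadget with first terminal $x$. Choose as its defaults a closest pair of models with different values of $x$. Let $\kappa\ge1$ be the number of other variables on which they differ. To each variable $x$ of $\psi$, attach $K\cdot\mathrm{wt}(x)$ copies of this gadget, sharing only $x$. This defines $\phi$, once $K$ is chosen.

A *lift* of a model $X$ of $\psi$ is a model of $\phi$ extending $X$ in which all gadgets but at most one use their defaults. Any extensions of two models at distance $d$ are at Hamming distance at least $K\kappa d$.

If $d\le D$, any lifts of the two models are at distance at most $K\kappa D+c$, where $c$ depends only on $\Gamma,D,\Delta$. Indeed, at most $D$ variables of $\psi$ and $D\Delta$ constraints are affected, and at most two gadgets are exceptional.

Put $K=\lfloor(s+1-c)/(\kappa D)\rfloor$. For all sufficiently large $s$,

$$K\kappa D+c\ \le\ s+1\ <\ K\kappa(D+1).\tag{4.1}$$

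The right inequality proves (b), by restricting models to $\psi$.

For (a), we show that if $M'$ fully repairs $M$, then the lifts of $M'$ repair the lifts of $M$. A break in $\psi$ is handled by a repair in $M'$. For a break inside a gadget, flexibility gives a model of that gadget with the required value. Some member of $M'$ within distance $D$ agrees with it on the variables shared with $\psi$. Lift that member using this gadget model. The left inequality of (4.1) bounds the cost.

Now consider DUP. Complement symmetry prevents us from defining implication directly, so we supply a reference value that repairs cannot change. If $\psi$ has $h$ constraints, introduce *reference variables* $r_1,\dots,r_L$, where $L=4(s+2)+2h$. For every window $W$ of four consecutive indices and every pair $\{i,j\}\subset W$, add a fresh variable $p$ and the constraints

$$\mathrm{DUP}(p,r_i,r_k),\quad\mathrm{DUP}(p,r_j,r_k)\qquad(k\in W\setminus\{i,j\}).$$

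A window cannot contain two zeros and two ones. Otherwise choose $r_i\ne r_j$. One of them differs from $p$ and also from one of the remaining $r_k$, violating a constraint.

Thus each window has a value occurring at least three times. Adjacent windows have the same such value, which we call the *phase* of the model. Models of different phases differ in at least $s+2$ disjoint windows. Repairs therefore preserve the phase.

Give each implication $x\to y$ its own two consecutive reference variables $r,r'$. Replace it by

$$\mathrm{DUP}(y,x,r)\wedge\mathrm{DUP}(y,x,r').$$

Use gadgets for all DUP constraints, and attach equality gadgets as before. In phase $0$, one of $r,r'$ is $0$, so $x\to y$ holds. After complementing if necessary, we can restrict attention to models of phase $0$. The argument for (b) then applies.

For (a), require of a lift also that at most one reference variable is $1$, and that each $p$ equals $r_i\vee r_j$. These values satisfy the window constraints. Every model of $\psi$ has a lift with all reference variables $0$. It also has one with a specified $r=1$, provided that the implication owning $r$, if any, has $x=y$. Full repair lets us arrange this.

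Each reference variable affects a bounded number of gadgets, so the distance estimate holds with a larger constant $c$. We choose $K$ using this constant. The lifts just described handle breaks to reference variables and to the variables $p$.

Finally, a DUP gadget is closed under complement. Each of its variables therefore takes both values among the models with terminals $110$ or $001$. For $\mathrm{DUP}(p,r_i,r_k)$, these tuples are reached with $r_i=1$ and with $r_k=1$, respectively. For $\mathrm{DUP}(y,x,r)$, they are reached with $x=y=1,r=0$ and with $x=y=0,r=1$. This handles every remaining break. ∎

### 4.3 Finding $\delta^*$-models for non-affine languages

**Theorem 4.4.** *Let $\Gamma$ implement equality and be of type III or IV. Then $\delta^*(1,s)$-SAT($\Gamma$) is EXP-complete for every sufficiently large fixed $s$.*

*Proof.* By Lemma 4.1, Lemma 4.3 applies for some $R$. Apply it to the formulas of Theorem 3.4. ∎

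**Corollary 4.5.** *For every sufficiently large fixed $s$, deciding whether a $\delta^*(1,s)$-model exists is EXP-complete for each of 2-SAT, Horn-SAT, dual-Horn-SAT, 0-valid SAT and 1-valid SAT.*

*Proof.* The language $\{\mathrm{IMP}\}$ implements equality and has type IV. Its formulas belong to all five classes. ∎

**Remark.** The threshold in Theorem 4.4 must depend on $\Gamma$. For $t\ge3$, let $Q_t$ have a coordinate for each nonempty proper $J\subset\{1,\dots,t\}$. It has $t$ tuples, the $j$th having a one exactly at the sets containing $j$. It projects to IMP, so $\{Q_t,=\}$ has type IV.

Identifying two coordinates excludes some tuple $j$ and makes the coordinate $\{j\}$ constant. Without identifications, distinct tuples differ in $2^{t-1}$ variables. Hence, if $s+1<2^{t-1}$, every formula using $Q_t$ is a no-instance, and the problem is in P.

### 4.4 Finding $\delta$-models for non-affine languages

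**Theorem 4.6.** *Let $\Gamma$ implement equality. If it has type III, then $\delta(1,s)$-SAT($\Gamma$) is in P, even with $s$ in the input. If it has type IV, the problem is NP-complete for every sufficiently large fixed $s$.*

*Proof.* For type III, assume by symmetry that the clauses are negative. Group the variables into the classes generated by the equalities. If a $\delta(1,s)$-model exists, each class has at most $s+1$ variables. Also, setting just that class to $1$ gives a model, since some model sets it to $1$. Conversely, these two conditions make the all-zero assignment a $\delta(1,s)$-model. Both can be checked in polynomial time.

For type IV, Lemmas 4.1 and 4.2 show that Lemma 4.3 applies with $R=\mathrm{IMP}$. We adapt the clause test in Roy's (2006) reduction for 2-SAT.

Satisfiability is NP-complete with three variables per clause and at most four occurrences of each variable (Tovey, 1984). Replace each literal $\neg x$ by a new variable $x'$, and add $x\vee x'$ and $\neg x\vee\neg x'$. Every clause is now positive or negative and has two or three literals. Occurrences remain bounded.

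Put $D=3$ and give these variables weight $1$. Replace each clause $C$ by a variable $t_C$ of weight $4-|C|$. For each variable $x$ in $C$, impose $t_C\to x$ if $C$ is positive, and $x\to t_C$ if it is negative.

Given a satisfying assignment, set $t_C=0$ for positive clauses and $t_C=1$ for negative clauses. Any other variable can be flipped alone. The variable $t_C$ can be flipped together with the false literals of $C$, at cost at most $3$. These moves realize all three tuples of every implication, so this model is fully repaired.

Conversely, if a model of the implications falsifies $C$, flipping $t_C$ requires flipping every variable of $C$. This costs at least $4$. Lemma 4.3 completes the reduction. ∎

### 4.5 Affine languages and the classification

The algorithm for fixed $s$ below is essentially that of Roy (2006).

**Theorem 4.7.** *For languages of type I or II, a formula has a $\delta(1,s)$-model if and only if it has a $\delta^*(1,s)$-model. The question is in P for fixed $s$. With $s$ in the input, it is in P for type I and NP-complete for type II.*

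*Proof.* The models of a satisfiable affine formula form a coset of a linear space $V$. A $\delta(1,s)$-model exists exactly when every variable lies in the support of a vector of $V$ with at most $s+1$ ones. In that case the set of all models is stable.

For fixed $s$, we can enumerate these vectors. For type I, the smallest support containing a variable is its connected component in the graph of equalities and disequalities. This proves the algorithmic claims.

For type II, choose a relation $Q$ that is not defined by equalities and disequalities. Its equations are spanned by those of minimal support, and flexibility excludes supports of size one. Some projection of $Q$ is therefore exactly $x_1+\dots+x_j=c$, with $j\ge3$.

Two copies of $Q$ sharing only $x_2,\dots,x_j$ implement equality. Two copies sharing only $x_3,\dots,x_j$ implement $x_1+x_2+x_1'+x_2'=0$. Both formulas are flexible, since any tuple can be used in both copies.

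We reduce from Max-Cut (Garey, Johnson, & Stockmeyer, 1976), in the following form: does a graph have a two-coloring with at most $k$ monochromatic edges? By adding disjoint triangles and increasing $k$ by one for each, we may assume that $k$ is at least the maximum degree.

Introduce a variable $x$, a variable $y_u$ for each vertex, and a variable $z_e$ for each edge. For $e=uv$, use a gadget to impose

$$x+y_u+y_v+z_e=0.$$

Let $N$ be the number of variables so far. Let the equality gadget have $g$ variables, and define $\kappa$ as in Lemma 4.3. Attach $K=N+g+1$ equality gadgets to every $z_e$, and set $s+1=K\kappa k+N+g$. The formula is flexible by $(*)$.

In a vector of $V$ with $x=1$, the $z_e$ mark the monochromatic edges of the coloring $y$. If every coloring has more than $k$ such edges, this vector has at least $K\kappa(k+1)>s+1$ ones. A break to $x$ then has no repair.

Conversely, suppose that a suitable coloring exists. The solutions of the displayed equations are spanned by its vector with $x=1$, together with the vectors supported on one $y_u$ and its incident $z_e$. Each extends to a vector of $V$ with at most $K\kappa k+N$ ones.

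These extensions, together with vectors supported inside single gadgets, span $V$. All have at most $s+1$ ones. By flexibility, every variable belongs to the support of one of them. ∎

**Theorem 4.8.** *Let $\Gamma$ be a finite Boolean language that implements equality, with its non-flexible relations discarded. There is an integer $s_0(\Gamma)$ such that Table 1 gives the complexity of $\delta(1,s)$-SAT($\Gamma$) and $\delta^*(1,s)$-SAT($\Gamma$), both for every fixed $s\ge s_0(\Gamma)$ and when $s$ is part of the input. The entries marked P hold for every $s\ge1$.*

*Proof.* Combine Theorems 4.4, 4.6 and 4.7 with the upper bounds in Section 2. Hardness for one fixed $s$ implies hardness when $s$ is in the input. ∎

## 5. Future Work

Equality has a real effect on these problems. A flexible conjunction of negative clauses has a stable set for $s=1$, consisting of the zero vector and the unit vectors. So $\{\mathrm{NAND}\}$ is easy, whereas $\{\mathrm{NAND},=\}$ has an EXP-complete $\delta^*(1,s)$ problem for large $s$. Our methods do not cover languages that implement implication but not equality. One example is the single relation $(x\to y)\wedge(z\to y)\wedge\mathrm{NAND}(x,z)$, for which a cycle of implications makes some variable constant.

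The case $r\ge2$ also needs another approach, since two simultaneous breaks can violate an equality beyond repair.

Finally, we have not optimized the thresholds. Since $\delta^*(1,s)$-2-SAT is in P for $s=1$ and EXP-complete for large $s$, it is natural to ask where it first becomes hard.
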